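# A Short Proof of the Convergence Bound for Privacy-Enhanced Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng *et al.* bounded the gradient norm of the global loss in privacy-enhanced over-the-air federated learning (PEA-FL), modeled as federated averaging with an additive aggregation error. This paper proves their bound from two elementary estimates. The effect of the local steps satisfies one linear inequality in the root-mean-square norm, and completing a square reduces the server step to one application of the Cauchy–Schwarz inequality. We assume smooth local losses whose mean is a fixed function bounded below, unbiased stochastic gradients of bounded variance, bounded heterogeneity, and an aggregation error of bounded mean square. The proof covers the whole original range of learning rates, with equal or better constants. The bound proved is the one in the appendix of the original paper. The statement in its main text omits a factor of the server learning rate: it follows when this rate is at most one, and we show that it can fail when the rate is large.**

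***Index Terms*—Federated learning, over-the-air computation, convergence analysis, nonconvex optimization.**

TABLE I
NOTATION AND DEFINITIONS

| Notation | Definition |
|---|---|
| $f_k$, $F$ | Loss of user $k$; global loss |
| $F_0$, $F_*$ | Initial value and infimum of $F$ |
| $\boldsymbol w_t$, $\boldsymbol w^k_{t,e}$ | Global model; model of user $k$ after $e$ local steps |
| $\boldsymbol\xi^k_{t,e}$, $\boldsymbol z_t$ | Sampling error; aggregation error |
| $I$, $K$ | Model dimension; number of selected users |
| $E$, $T$ | Local steps per round; number of rounds |
| $\eta_l$, $\eta$ | Local learning rate ($\eta_t$ in [1]); server learning rate |
| $L$ | Smoothness constant |
| $\sigma_L$, $\sigma_G$, $\sigma_z$ | Levels of sampling error, heterogeneity, and aggregation error |

## I. INTRODUCTION

In federated learning (FL), users take several stochastic gradient steps on their own data, and a server averages the resulting updates [2]. With over-the-air computation, the wireless channel forms this average and adds noise to it. The PEA-FL scheme of Feng *et al.* [1] combines the channel noise with artificial noise to protect the users' data. Its main theorem [1, Theorem 1] bounds the cost of both noises to convergence, and this bound supplies the accuracy term of the design problem solved in [1].

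### A. Motivation and Challenges

A proof of the bound has to deal with two difficulties. First, the local models drift away from the global model, at a speed that depends on the drift already accumulated. Second, a sampling error influences all later local gradients of the same round. The bias and the noise of a round are therefore correlated, and their mean squares do not simply add.

The proof in [1] imports a lemma of Reddi *et al.* [4] for the drift. It then estimates the inner-product term and the second-moment term of the smoothness inequality separately, and cancels part of the second against a negative term saved from the first. This cancellation is delicate at the largest permitted learning rate. In step (e) of [1, (60)], the coefficient of the term to be cancelled is halved, and we see no justification for this. *Our aim is a direct proof that needs neither the imported lemma nor the cancellation.*

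### B. Related Work

The closest earlier statement is that of Yang, Fang, and Liu [3, Theorem 1], for federated averaging without aggregation error. It has the same form as the bound of [1], with smaller constants that we do not claim to match, and its proof follows the plan just described.

The authors of [4] and [5] bound the mean squared drift by unrolling a recursion over the local steps, and [8] uses induction. The authors of [6] and [7] avoid the recursion by summing squared estimates over the local steps and absorbing the total into the left-hand side. These are the simplest drift arguments known to us, and we borrow the idea of absorption from them. The recent analysis in [9], for a more general noise and participation model, also has separate descent and drift lemmas. In the over-the-air setting, [10] obtains the drift bound directly by assuming bounded gradients, which [1, Theorem 1] does not assume.

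The authors of [11] treat stochastic gradient descent with a biased gradient, and we adopt this view of a round. Their bias is a function of the current iterate, so their descent lemma does not directly cover a bias correlated with the noise. Completing the square in the smoothness inequality is standard; see [12] for inexact gradients with step size $1/L$. Bounding a supremum by a fraction of itself is the classical a priori estimate for differential equations. Root-mean-square estimates of local iterates appear, for example, in [13].

### C. Contribution

This paper combines these elementary tools into a short, self-contained proof. The setting is the update rule analyzed in [1], with the assumptions and learning rates specified in Sections II and III-A. The contributions are as follows.

- We replace the drift lemma by the linear inequality (11). It needs no recursion, and no summation of drift bounds over steps or users.
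- We treat the server step as a single squared norm. The separate inner-product and second-moment estimates disappear, and so does the cancellation between them.
- We obtain the bound in the appendix of [1] with equal or better constants, for any aggregation error of bounded mean square. We also show that the factor $\eta$, missing from the statement in the main text of [1], cannot be dropped in general.

Section II describes the model. Section III states the bound and relates it to [1]. Section IV concludes, and the Appendix contains the proof.

*Notation.* Vectors are in boldface, and $\|\cdot\|$ is the Euclidean norm. For a random vector, $\|\boldsymbol x\|_{\rm rms}=(\mathbb E\|\boldsymbol x\|^2)^{1/2}$. This is the norm of the inner product $\mathbb E\langle\boldsymbol x,\boldsymbol y\rangle$, to which orthogonality always refers.

## II. SYSTEM MODEL

This section records the update rule that is analyzed in the appendix of [1].

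### A. Federated Learning Model

The users selected in a round are labeled $1,\dots,K$, and their losses $f_k:\mathbb R^I\to\mathbb R$ define

$$F=\frac1K\sum_{k=1}^K f_k. \tag{1}$$

The selection may depend on the past, but, as in the proof in [1], $F$ is the same function in every round. This holds, for instance, if the selected set is fixed or if all users have the same loss. The initial model $\boldsymbol w_0$ is deterministic, $F_0=F(\boldsymbol w_0)$, and $F_*=\inf F$ is finite.

In round $t=0,\dots,T-1$, user $k$ starts from $\boldsymbol w^k_{t,0}=\boldsymbol w_t$ and computes

$$\boldsymbol w^k_{t,e+1}=\boldsymbol w^k_{t,e}-\eta_l\big(\nabla f_k(\boldsymbol w^k_{t,e})+\boldsymbol\xi^k_{t,e}\big),\qquad e=0,\dots,E-1, \tag{2}$$

where $\boldsymbol\xi^k_{t,e}$ is the error of the stochastic gradient.

### B. Over-the-Air Aggregation Model

The server receives the mean update with an error $\boldsymbol z_t\in\mathbb R^I$ and sets

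$$\boldsymbol w_{t+1}=\boldsymbol w_t+\eta\Big(\frac1K\sum_{k=1}^K(\boldsymbol w^k_{t,E}-\boldsymbol w_t)+\boldsymbol z_t\Big). \tag{3}$$

In the analysis of [1], $\boldsymbol z_t$ consists of the artificial and channel noises, and $\mathbb E\|\boldsymbol z_t\|^2=I\sigma_{z,t}^2$ with

$$\sigma_{z,t}^2=\frac{1}{(KD)^2\lambda}\Big(\sum_{k=1}^K\frac{\sigma_{k,t}^2}{\upsilon_{k,t}^2}+\frac{\sigma_{m,t}^2}{c_t^2}\Big). \tag{4}$$

Here $\sigma_{k,t}^2$ and $\sigma_{m,t}^2$ are the variances of the two noises, $D$ is the local dataset size, and $\upsilon_{k,t}$, $\lambda$, and $c_t$ are scaling factors. That analysis has no terms for clipping or for mismatched normalization; Section III-C explains how to include them.

## III. CONVERGENCE ANALYSIS

### A. Convergence Bound

We use three assumptions.

*Assumption 1 (Smoothness):* Every $\nabla f_k$ is Lipschitz continuous with constant $L>0$.

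*Assumption 2 (Sampling Error and Heterogeneity):* Each $\boldsymbol\xi^k_{t,e}$ has mean zero given everything drawn before it, with the users taken in a fixed order. Moreover,

$$\|\boldsymbol\xi^k_{t,e}\|_{\rm rms}\le\sigma_L,\qquad \|\nabla f_k(\boldsymbol w_t)-\nabla F(\boldsymbol w_t)\|_{\rm rms}\le\sigma_G.$$

*Assumption 3 (Aggregation Error):* $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol z_t\|^2\le I\sigma_z^2$.

The first two are the assumptions of [1]. We have spelled out the zero-mean condition, which expresses fresh, independent, unbiased sampling and is used implicitly there. For PEA-FL, Assumption 3 holds with $\sigma_z^2$ equal to (4), averaged over the rounds if (4) depends on $t$. The error $\boldsymbol z_t$ need not be centered, Gaussian, or independent of the updates.

*Theorem 1 (Convergence Bound): Let the learning rates satisfy $0<\eta_l\le\frac1{10LE}$ and $0<\eta\eta_l\le\frac1{LE}$, and let $0<c'\le\frac12-10E^2\eta_l^2L^2$. Under Assumptions 1–3, the iterates of (1)–(3) satisfy*

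$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le\frac{F_0-F_*}{c'E\eta\eta_lT}+\frac{\Psi}{c'}, \tag{5}$$

*where*

$$\Psi=\frac{L\eta\eta_l}{K}\sigma_L^2+5E\eta_l^2L^2(\sigma_L^2+2E\sigma_G^2)+\frac{I}{E\eta_l}\Big(\frac1{\eta_lE}+L\eta\Big)\sigma_z^2. \tag{6}$$

*Proof:* See the Appendix. ■

The sum in (5) has $T+1$ terms. It therefore controls the minimum over $0\le t\le T-1$ as well as the minimum over $1\le t\le T$ that appears in [1].

### B. The Bound of PEA-FL

*Corollary 1 ([1, Theorem 1], in the form [1, (61)]): Let $0<\eta_l<\frac1{2\sqrt{30}LE}$, $0<\eta\eta_l\le\frac1{LE}$, and $0<c'<\frac12-30E^2\eta_l^2L^2$. Under Assumptions 1–3, the iterates of (1)–(3) satisfy*

$$\min_{1\le t\le T}\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le\frac{F_0-F_*}{c'E\eta\eta_lT}+\Phi, \tag{7}$$

*where*

$$\Phi=\frac1{c'}\Big[\frac{L\eta\eta_l}{K}\sigma_L^2+5E\eta_l^2L^2(\sigma_L^2+6E\sigma_G^2)\Big]+\frac{I}{E\eta_lc'}\Big(\frac1{\eta_lE}+\frac{3L\eta}2\Big)\sigma_z^2. \tag{8}$$

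*Proof:* Since $2\sqrt{30}>10$, Theorem 1 applies, and $\Psi/c'\le\Phi$ term by term. ■

In the main text of [1], the first term in the bracket of (8) is printed as $L\eta_l\sigma_L^2/K$, without $\eta$. Corollary 1 implies that version whenever $\eta\le1$, which includes the value $\eta=1$ used in the experiments of [1]. For unrestricted $\eta$, the printed version is false.

*Example 1:* Take $I=K=E=L=\sigma_L=\sigma_G=1$ and $z_t=0$. Let $F(w)=w^2/2$ and $w_0=1$, and let the sampling errors $\xi_t$ be independent uniform signs. The choices $\eta_l=0.01$, $\eta=100$, $c'=0.4$, and $T=100$ satisfy all the hypotheses. Then $w_{t+1}=-\xi_t$, so $|F'(w_t)|^2=1$ for every $t$. The printed bound, however, equals

$$\frac{0.5}{0.4\cdot100}+\frac{0.01+0.0035}{0.4}<0.05.$$

By continuity, the violation persists under a sufficiently small aggregation noise.

### C. Discussion and Extension

*1) Clipping, Normalization, and Selection:* Any discrepancy between the received update and the mean in (3) can be counted as part of $\boldsymbol z_t$. Theorem 1 thus covers clipping and mismatched normalization, provided that $\sigma_z^2$ accounts for them in addition to (4).

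Biased selection is handled in the same way. Suppose that $\nabla F$ is $L$-Lipschitz but (1) fails, and put $\boldsymbol\delta_t=\frac1K\sum_k\nabla f_k(\boldsymbol w_t)-\nabla F(\boldsymbol w_t)$. The proof applies with $\boldsymbol z_t$ replaced by $\boldsymbol z_t-\eta_lE\boldsymbol\delta_t$, including in Assumption 3.

*2) Centered Aggregation Error:* Suppose that $\boldsymbol z_t$ has mean zero given the past and the samples of round $t$. In (14), the term $\theta\boldsymbol u$ is then orthogonal to $\boldsymbol x$ and can be moved into it. This replaces $(1+\theta)\|\boldsymbol u\|_{\rm rms}^2$ by $\theta\|\boldsymbol u\|_{\rm rms}^2$ in (16), so the last term of (6) improves to $L\eta I\sigma_z^2/(\eta_lE)$. A term of this form was obtained in [10] for $\eta=1$ and bounded gradients.

## IV. CONCLUSION

We have proved the convergence bound of PEA-FL, in the form given in the appendix of [1], for the update rule and assumptions used in that analysis. The proof consists of one linear estimate for the local steps, one quadratic estimate for the server step, and a telescoping sum. It does not require the bias of a round to be uncorrelated with its noise, and it holds up to and including $\eta\eta_l=1/(LE)$.

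## APPENDIX
## PROOF OF THEOREM 1

Put

$$a=L\eta_lE\le\tfrac1{10},\qquad \theta=\eta a\le1,\qquad s=\sigma_L/\sqrt E.$$

The gradients grow at most linearly and the errors are square integrable, so all expectations below are finite. By (1), $\nabla F$ is $L$-Lipschitz. Hence $F(\boldsymbol w+\boldsymbol v)\le F(\boldsymbol w)+\langle\nabla F(\boldsymbol w),\boldsymbol v\rangle+\frac L2\|\boldsymbol v\|^2$ for all $\boldsymbol w,\boldsymbol v$ [14, Lemma 1.2.3]. Completing the square gives

$$2L\big[F(\boldsymbol w+\boldsymbol v)-F(\boldsymbol w)\big]\le\|\nabla F(\boldsymbol w)+L\boldsymbol v\|^2-\|\nabla F(\boldsymbol w)\|^2. \tag{9}$$

Fix a round and omit the index $t$. Write $\boldsymbol w=\boldsymbol w_t$, $\boldsymbol w^+=\boldsymbol w_{t+1}$, $G=\|\nabla F(\boldsymbol w)\|_{\rm rms}$, and $\boldsymbol u=\boldsymbol z_t/(\eta_lE)$. The stochastic gradient in (2) equals

$$\nabla f_k(\boldsymbol w)+\boldsymbol\xi^k_e+\boldsymbol r^k_e,\qquad\text{where }\ \boldsymbol r^k_e=\nabla f_k(\boldsymbol w^k_e)-\nabla f_k(\boldsymbol w). \tag{10}$$

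By Assumption 2, the $\boldsymbol\xi^k_e$ are orthogonal to each other and to $\nabla F(\boldsymbol w)$. In particular, a sum of $n$ of them has root-mean-square norm at most $\sqrt n\,\sigma_L$.

*1) Local Steps:* Let $\rho$ be the maximum of $\|\boldsymbol r^k_e\|_{\rm rms}$ over $1\le k\le K$ and $0\le e<E$. By Assumption 1, (2), and the triangle inequality,

$$\|\boldsymbol r^k_e\|_{\rm rms}\le L\eta_l\Big\|\sum_{j<e}\big(\nabla f_k(\boldsymbol w)+\boldsymbol\xi^k_j+\boldsymbol r^k_j\big)\Big\|_{\rm rms}\le a\,(G+\sigma_G+s+\rho). \tag{11}$$

Taking the maximum on the left gives $\rho\le\frac{10}9a(G+\sigma_G+s)$. Since $(G+\sigma_G+s)^2\le2(s^2+2G^2+2\sigma_G^2)$ and $\frac{400}{81}<5$, we get

$$2\rho^2\le5a^2(s^2+2G^2+2\sigma_G^2). \tag{12}$$

*2) Server Step:* Let $\bar{\boldsymbol\xi}$ and $\bar{\boldsymbol r}$ be the averages of $\boldsymbol\xi^k_e$ and $\boldsymbol r^k_e$ over the $KE$ pairs $(k,e)$. Then

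$$\|\bar{\boldsymbol\xi}\|_{\rm rms}^2\le s^2/K,\qquad\|\bar{\boldsymbol r}\|_{\rm rms}\le\rho. \tag{13}$$

By (1)–(3) and (10), $L(\boldsymbol w^+-\boldsymbol w)=-\theta\big(\nabla F(\boldsymbol w)+\bar{\boldsymbol\xi}+\bar{\boldsymbol r}-\boldsymbol u\big)$. For $\boldsymbol v=\boldsymbol w^+-\boldsymbol w$, the vector in (9) is therefore

$$\nabla F(\boldsymbol w)+L\boldsymbol v=\boldsymbol x-\theta\bar{\boldsymbol r}+\theta\boldsymbol u,\qquad\text{where }\ \boldsymbol x=(1-\theta)\nabla F(\boldsymbol w)-\theta\bar{\boldsymbol\xi}. \tag{14}$$

The two terms of $\boldsymbol x$ are orthogonal. The Cauchy–Schwarz inequality with weights $1,\frac\theta2,\frac\theta2$, together with (13), yields

$$\begin{aligned}\|\boldsymbol x-\theta\bar{\boldsymbol r}+\theta\boldsymbol u\|_{\rm rms}^2&\le(1+\theta)\big(\|\boldsymbol x\|_{\rm rms}^2+2\theta\|\bar{\boldsymbol r}\|_{\rm rms}^2+2\theta\|\boldsymbol u\|_{\rm rms}^2\big)\\&\le(1+\theta)\Big((1-\theta)^2G^2+\frac{\theta^2s^2}K+2\theta\rho^2+2\theta\|\boldsymbol u\|_{\rm rms}^2\Big).\end{aligned} \tag{15}$$

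Take expectations in (9), insert (15), and divide by $2\theta$. Using $(1+\theta)(1-\theta)^2\le1-\theta$ and $1+\theta\le2$, we obtain

$$\frac L\theta\,\mathbb E\big[F(\boldsymbol w^+)-F(\boldsymbol w)\big]\le-\frac{G^2}2+\frac{\theta s^2}K+2\rho^2+(1+\theta)\|\boldsymbol u\|_{\rm rms}^2. \tag{16}$$

*3) Summation:* Restore the index $t$. Inserting (12) into (16) and using $c'\le\frac12-10a^2$ gives, for $0\le t<T$,

$$c'G_t^2\le\frac L\theta\,\mathbb E\big[F(\boldsymbol w_t)-F(\boldsymbol w_{t+1})\big]+\frac{\theta s^2}K+5a^2(s^2+2\sigma_G^2)+(1+\theta)\frac{\mathbb E\|\boldsymbol z_t\|^2}{(\eta_lE)^2}. \tag{17}$$

By Assumption 3 and (6), the last three terms of (17) sum over $t$ to at most $T\Psi$. For the final iterate, (9) with $\boldsymbol v=-\nabla F(\boldsymbol w_T)/L$ gives

$$c'G_T^2\le\tfrac12G_T^2\le L\,\mathbb E\big[F(\boldsymbol w_T)-F_*\big]\le\frac L\theta\,\mathbb E\big[F(\boldsymbol w_T)-F_*\big]. \tag{18}$$

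Adding (18) to the $T$ inequalities (17) yields

$$c'\sum_{t=0}^TG_t^2\le\frac L\theta(F_0-F_*)+T\Psi.$$

Since $L/\theta=1/(E\eta\eta_l)$, division by $c'T$ proves (5). ■

## REFERENCES

[1] H. Feng, R. Wang, E. Liu, W. Ni, D. Niyato, and A. Jamalipour, "Over-the-air federated learning with joint privacy-accuracy optimization," *IEEE Trans. Inf. Forensics Security*, vol. 20, 2025, doi: 10.1109/TIFS.2025.3620108.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2017, pp. 1273–1282.

[3] H. Yang, M. Fang, and J. Liu, "Achieving linear speedup with partial worker participation in non-IID federated learning," in *Proc. Int. Conf. Learn. Represent.*, 2021, *arXiv:2101.11203*.

[4] S. Reddi *et al.*, "Adaptive federated optimization," 2020, *arXiv:2003.00295*.

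[5] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. Int. Conf. Mach. Learn.*, 2020, *arXiv:1910.06378*.

[6] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020, *arXiv:2007.07481*.

[7] S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik, and M. Rabbat, "FedShuffle: Recipes for better use of local work in federated learning," 2022, *arXiv:2204.13169*.

[8] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," 2026, *arXiv:2604.26604*.

[9] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under a general variance condition," 2026, *arXiv:2611.14239*.

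[10] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," 2026, *arXiv:2605.07263*.

[11] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.

[12] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, pp. A1380–A1405, 2012.

[13] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," 2026, *arXiv:2610.35663*.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA, USA: Kluwer, 2004.
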